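# Sharp Limits on Random-Frame Conditioning in Forecasting with Föllmer Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant forecaster can be given a long history cheaply by showing its drift one randomly chosen past frame at each integration step, as in the video model of Chen et al. (2024). We determine how much of the history this sampler can use when training is perfect and the step size tends to zero. Given the current frame, let $\mathcal I$ be the information that the history carries about the next frame, and let $\mathcal J$ be the average information in a single past frame. For every diffusion coefficient, the path-space KL error is at least $\mathcal I-2\mathcal J$: in this metric, any number of frames is worth at most two. For jointly Gaussian data and the Föllmer coefficient, the same bound holds for the forecast itself, and the factor two is optimal. For general data this terminal bound fails, and we find what replaces it. If each past frame changes the conditional log-density by at most $a$, then the supremum of the Föllmer sampler's gain in logarithmic score, over all dimensions, history lengths and data laws, is exactly

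$$a\tanh\frac a2+\log\frac{\cosh(a/2)}{\cos(\sqrt3\,a/2)}$$

for $a<\pi/\sqrt3$, and is infinite otherwise. We also obtain the corresponding results for guided samplers.

## 1. Introduction

Chen et al. (2024) forecast with an SDE that starts at the current state and ends at a sample of the next one. Its drift is learned by square loss regression, and the exact minimizer gives an exact sampler. Its diffusion coefficient can be tuned after training, and the choice that minimizes the path-space Kullback-Leibler (KL) error gives a Föllmer process.

For video, the target is the law of the next frame given many earlier frames. To avoid passing all of them to the network, Chen et al. follow Davtyan et al. (2023): the drift sees the current frame and one past frame, which is redrawn at every Euler step. With many steps, the sampler reads every frame many times. One may therefore hope that the exactness theorem extends, at least approximately, to the whole history.

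We ask how far it extends. A drift trained on single frames clearly misses signals, such as a parity, that no single frame reveals. Our results concern the opposite, most favorable case. They bound the benefit of the history even when every frame is informative and the joint law is chosen to help the sampler.

Our **main contributions**, all for exactly trained drifts in continuous time, are as follows.

- We prove that the history reduces the path-space error by at most twice the information in one frame, for every diffusion coefficient (Theorem 3.1).
- We prove the same bound for the generated distribution when the data are jointly Gaussian. This covers the Föllmer sampler in general, and the untuned sampler when the conditional covariances commute (Theorem 3.2).
- For the Föllmer sampler and arbitrary data with bounded single-frame likelihood ratios, we compute the supremum of the gain in logarithmic score exactly (Theorems 3.3 and 3.4). It becomes infinite at an explicit threshold, beyond which no bound in terms of single-frame information holds.

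## 2. Related Work

**Random conditioning.** Redrawing the conditioning input during sampling was used for view synthesis by Watson et al. (2023), and for video by Davtyan et al. (2023) and Chen et al. (2024). Guo et al. (2026) give examples in which a forecasting drift must depend on the past. We know of no earlier bound on the information that the redrawing scheme can extract.

**Averaged scores and forecasts.** A linear combination of scores generally does not sample the corresponding product of densities (Du et al., 2023; Bradley & Nakkiran, 2024). Skreta et al. (2025) express the discrepancy as a Feynman-Kac weight, and our identity (10) is a version of that formula. Averages of calibrated forecasts are known to be underconfident (Ranjan & Gneiting, 2010; Satopää & Ungar, 2015). Theorem 3.1 combines the projection argument behind that phenomenon with the I-MMSE relation (Guo et al., 2005).

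**Föllmer processes and terminal error.** Chen & Vanden-Eijnden (2026) give a rigorous account of the path-space optimality of the Föllmer coefficient. Dupuis et al. (2026) and Giapitzakis et al. (2026) study the gap between path and terminal errors. Because of this gap, a path-space lower bound says nothing about the forecast, and Theorems 3.2–3.4 need separate arguments. Our upper bounds on the gain use classical tools for exponential martingales (Khas'minskii, 1959; Kazamaki, 1994). The matching construction uses one-time pads and the critical behavior of the random energy model (Bovier et al., 2002). We prove the version of the latter that we need.

## 3. Setup and Main Results

### 3.1. Conditional PDFs

Fix the current frame $x_0$. All laws below are conditional on it. Let $x_1\in\mathbb R^d$ be the next frame and $Z=(z_1,\dots,z_n)$ the past frames, which may be arbitrarily dependent. Write $\rho^0$ for the density of $x_1$, $\rho^j$ for its density given $z_j$, and $\rho^Z$ for its density given $Z$. We assume that $\rho^0$ is positive, that $\mathbb E e^{c|x_1|}<\infty$ for some $c>0$, and that the mutual informations

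$$\mathcal I=I(x_1;Z),\qquad \mathcal I_j=I(x_1;z_j)$$

satisfy $0<\mathcal I<\infty$.

### 3.2. Generation with Random Frames

Consider the interpolant $I_s=\alpha_sx_0+\beta_sx_1+\sigma_sW_s$. The coefficients are $C^1$ on $[0,1]$, with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=\sigma_1=0$, $\dot\sigma<0$, and $\dot\beta>0$ on $(0,1]$. Set

$$r_s=\frac{\beta_s^2}{s\sigma_s^2},\qquad (g^{\rm F}_s)^2=s\sigma_s^2\,\frac{\dot r_s}{r_s}.$$

We assume $\dot r_s>0$ on $(0,1)$, so that $g^{\rm F}$ is the Föllmer coefficient. Both schedules of Chen et al. satisfy this, and both have $\sigma\le g^{\rm F}$.

For a diffusion coefficient $g$ that is positive on $(0,1)$, let $b^{g,j}$ be the exact drift for the target $\rho^j$, given in (5) below. Given weights $w_1,\dots,w_n\ge0$ with sum $w\ge1$, we study

$$dX_s=\Big[b^{g,0}_s+\sum_{j=1}^n w_j\big(b^{g,j}_s-b_s^{g,0}\big)\Big](X_s)\,ds+g_s\,dW_s,\qquad X_0=x_0. \tag{1}$$

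This is the small-step form of the scheme that draws $j$ with probability $w_j/w$ at each step and uses the drift $b^{g,0}+w(b^{g,j}-b^{g,0})$. Indeed, the deviations from the averaged drift are martingale differences. For uniformly Lipschitz drifts of linear growth, Gronwall's inequality shows that their mean-square effect is of the order of the step size.

The video sampler of Chen et al. has $w_j=1/n$ and $g=\sigma$. Taking $w>1$ adds guidance. We write

$$\mathcal J=\sum_jw_j\mathcal I_j .$$

For $w=1$, this is the average information in one past frame.

Let $q(\cdot|Z)$ be the density of $X_1$. The *gain* of the sampler is its improvement in logarithmic score over the forecast that ignores the history:

$$\Gamma=\mathbb E\log\frac{q(x_1|Z)}{\rho^0(x_1)},\qquad\text{so that}\qquad \mathbb E\,D_{\rm KL}\big(\rho^Z\,\|\,q(\cdot|Z)\big)=\mathcal I-\Gamma. \tag{2}$$

An upper bound on $\Gamma$ is thus a lower bound on the forecast error.

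### 3.3. Path-Space Error

Let $\mathcal E(g)$ be the Girsanov expression that Chen et al. use for the path KL error, with the full history as the target:

$$\mathcal E(g)=\int_0^1\frac{1}{2g_s^2}\,\mathbb E\big|b_s^{g,Z}(I_s)-\bar b^g_s(I_s)\big|^2ds.$$

Here $b^{g,Z}$ is the exact drift for $\rho^Z$, and $\bar b^g$ is the drift in (1).

**Theorem 3.1.** *For every $g$,*

$$\mathcal E(g)\ \ge\ \mathcal E(g^{\rm F})\ \ge\ \frac{(\mathcal I-\mathcal J)^2}{\mathcal I}\ \ge\ \mathcal I-2\mathcal J .$$

*If $w=1$, then also $\mathcal E(g^{\rm F})\le\mathcal I-\mathcal J$.*

The proof is in Appendix A.2. The Föllmer sampler that ignores the history has error $\mathcal I$. Redrawing without guidance therefore recovers between one and two frames' worth of information, whatever the value of $n$.

### 3.4. Terminal Error for Gaussian Data

**Theorem 3.2.** *Suppose that $(x_1,Z)$ is jointly Gaussian, and let $\Sigma_j=\operatorname{Cov}(x_1|z_j)$. Then $\Gamma\le2\mathcal J$ in each of the following cases:*

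1. *$g=g^{\rm F}$;*
2. *$g=\sigma\le g^{\rm F}$, $w=1$, and $\Sigma_1,\dots,\Sigma_n$ commute.*

*In neither case can the constant $2$ be reduced.*

The proof is in Appendix A.3, and sharpness is shown in Section 4.1.

### 3.5. The Exact Gain for General Data

We say that the frames have *strength at most $a$* if, almost surely,

$$e^{-a}\le \rho^j(x)/\rho^0(x)\le e^a\qquad\text{for all }x\text{ and }j. \tag{3}$$

This constrains one frame at a time, and allows $\mathcal I$ to be arbitrarily large. Set $\kappa=\sqrt{w-1/4}$ and

$$G(a,w)=\begin{cases}wa\tanh\dfrac a2+\log\dfrac{\cosh(a/2)}{\cos\kappa a},&\kappa a<\pi/2,\\[2mm] +\infty,&\kappa a\ge\pi/2.\end{cases}$$

**Theorem 3.3.** *Let $g=g^{\rm F}$ and assume (3). Then $\Gamma\le G(a,w)$. If $\kappa a<\pi/2$, then also*

$$\Gamma\le\Big(1+\frac{e^a}{\cos\kappa a}\Big)\mathcal J . \tag{4}$$

*For every $a$, the forecast error satisfies $\mathcal I-\Gamma\ge c\,\mathcal I-C$, where $c>0$ and $C$ depend only on $a$ and $w$.*

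The factor in (4) tends to $2$ as $a\to0$. For weak frames, the factor-two law thus holds asymptotically without any Gaussian assumption. Our main result is that the function $G$, including its singularity, is exact.

**Theorem 3.4.** *Let $g=g^{\rm F}$, $a>0$ and $w\ge1$. The supremum of $\Gamma$ over all $d$, all $n$, all weights with sum $w$, and all laws satisfying (3) equals $G(a,w)$. It is approached with equal weights, finitely valued past frames, and targets that are finite Gaussian mixtures.*

These theorems are proven in Appendices A.4–A.6. The idea is as follows. The gain in excess of $\mathcal J$ comes from an exponential moment of the disagreement among the single-frame drifts, taken over paths that end at the true next frame. Along such a path, each frame's log-likelihood ratio is a time-changed Brownian motion with drift $1/2$, confined to $[-a,a]$. This leads to $\mathbb Ee^{w\tau/2}$, where $\tau$ is the exit time from that interval.

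Equality requires three things at once. All frames must have the same exit time, their drift corrections must be nearly orthogonal, and the exit time must be decided by the path noise rather than by the data. The construction achieves all three.

## 4. Illustrations

### 4.1. Repeated Noisy Measurements

Let $x_1\sim\mathsf N(0,1)$, and let the $z_j$ be $x_1$ plus independent $\mathsf N(0,u)$ errors. Take $w_j=1/n$ and put $v=u/(1+u)$. Each $\rho^j$ is $\mathsf N((1-v)z_j,v)$, and its drift is affine in its mean. For both $g=\sigma$ and $g=g^{\rm F}$, the output is therefore $\mathsf N((1-v)\bar z,v)$, where $\bar z$ is the average of the frames.

The mean squared error of $(1-v)\bar z$ is $v^2+v(1-v)/n$. Hence

$$\mathcal J=-\tfrac12\log v,\qquad \Gamma=\mathcal J+\tfrac12(1-v)\big(1-\tfrac1n\big),\qquad \mathcal I=\tfrac12\log\big(1+\tfrac nu\big).$$

For fixed $u$, the forecast error diverges as $n\to\infty$. As $n,u\to\infty$, we have $\Gamma/\mathcal J\to2$, which proves the sharpness claim in Theorem 3.2.

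### 4.2. The Threshold

For $w=1$ the threshold is $a=\pi/\sqrt3\approx1.814$. The following values are in nats.

| Strength $a$ | 0.5 | 1 | 1.5 | 1.8 | $\pi/\sqrt3$ |
|---|---|---|---|---|---|
| Supremum of $\mathcal J$ | 0.122 | 0.462 | 0.953 | 1.29 | 1.31 |
| Supremum of $\Gamma$ | 0.250 | 1.02 | 2.53 | 6.08 | $\infty$ |

At or above the threshold, $\Gamma$ can be arbitrarily large while $\mathcal J$ is arbitrarily small. To see this, take an example from Theorem 3.4 and, on an independent event of probability $1-p$, replace all past frames by a blank symbol. Both $\mathcal J$ and $\Gamma$ are multiplied by $p$. Choose $p$ small first, and then choose the example.

## 5. Conclusion and Future Work

Redrawing the conditioning frame does not recover the full conditional law, even with perfect training and unlimited steps. In path space, its benefit is capped at two frames' worth of information. For the Föllmer sampler with frames of bounded strength, we found the exact cap on the terminal gain.

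The extremal examples have large dimension and strongly dependent frames. The sharp gain in fixed dimension, or for conditionally independent frames, remains open. So does the terminal gain for non-Gaussian data when $g\ne g^{\rm F}$.

## References

- Bovier, A., Kurkova, I., and Löwe, M. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 2002.
- Bradley, A. and Nakkiran, P. Classifier-free guidance is a predictor-corrector. Preprint, 2024.
- Chen, Y., Goldstein, M., Hua, M., Albergo, M. S., Boffi, N. M., and Vanden-Eijnden, E. Probabilistic forecasting with stochastic interpolants and Föllmer processes. *ICML*, 2024.
- Chen, Y. and Vanden-Eijnden, E. Variational optimality of Föllmer processes in generative diffusions. arXiv:2602.10989, 2026.
- Davtyan, A., Sameni, S., and Favaro, P. Efficient video prediction via sparsely conditioned flow matching. *ICCV*, 2023.
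- Du, Y., et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. *ICML*, 2023.
- Dupuis, B., Farghly, T., Haddouche, M., Durmus, A., and Simsekli, U. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.
- Giapitzakis, G., Moitra, A., Risteski, A., and Rohatgi, D. Error accumulation in reverse diffusion with an imperfect score: Beyond path-space analyses. arXiv:2611.23617, 2026.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Guo, G., Sornwanee, T., Hao, L., Litman, E., Ermon, S., and Blanchet, J. ABC: Any-subset autoregression via non-Markovian diffusion bridges in continuous time and space. arXiv:2604.27443, 2026.
- Kazamaki, N. *Continuous Exponential Martingales and BMO*. Springer, 1994.
- Khas'minskii, R. Z. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
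- Ranjan, R. and Gneiting, T. Combining probability forecasts. *J. R. Stat. Soc. B*, 2010.
- Satopää, V. and Ungar, L. Combining and extremizing real-valued forecasts. Preprint, 2015.
- Skreta, M., et al. Feynman-Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML*, 2025.
- Watson, D., et al. Novel view synthesis with diffusion models. *ICLR*, 2023.

## A. Details and Proofs

### A.1. A Change of Variables

Let $B$ be a Brownian motion independent of $(x_1,Z)$, and set $\theta_r=rx_1+B_r$. Let $m_r^0$, $m^j_r$ and $m^Z_r$ be the conditional means of $x_1$ given $\theta_r$, $(\theta_r,z_j)$ and $(\theta_r,Z)$. We view them as functions of $\theta$, and write

$$\Delta^j=m^j-m^0,\qquad\Delta^Z=m^Z-m^0,\qquad\bar\Delta=\sum_jw_j\Delta^j .$$

For a state $x$ at time $s$, put $y=(x-\alpha_sx_0)/\beta_s$ and $\theta=r_sy$. This maps $I_s$ to a variable with the same conditional law as $\theta_{r_s}$. The regression drift and the score for the target $\rho^j$ are

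$$\dot\alpha_sx_0+\dot\beta_sm^j+\frac{\dot\sigma_s\beta_s}{\sigma_s}(y-m^j)\qquad\text{and}\qquad\frac{\beta_s(m^j-y)}{s\sigma_s^2}.$$

Adding $\frac12(g_s^2-\sigma_s^2)$ times the score to the drift gives

$$b_s^{g,j}(x)=\dot\alpha_sx_0+\dot\beta_sy+\beta_s\,\frac{g_s^2+(g_s^{\rm F})^2}{2s\sigma_s^2}\,\big(m^j_{r_s}(r_sy)-y\big). \tag{5}$$

For $g=g^{\rm F}$, equation (1) becomes, in the clock $r$,

$$d\hat\theta_r=(m^0_r+\bar\Delta_r)(\hat\theta_r)\,dr+d\hat B_r,\qquad\hat\theta_0=0,\qquad X_1=\lim_{r\to\infty}\hat\theta_r/r. \tag{6}$$

The drift is smooth for $r>0$. By the exponential moment assumption, it is also Lipschitz in $\theta$ near $(r,\theta)=(0,0)$. Solutions are therefore unique up to explosion. Global existence and the existence of the limit are established below in the cases where we use them.

### A.2. Proof of Theorem 3.1

By (5),

$$\mathcal E(g)=\frac12\int_0^1\frac{(g_s^2+(g^{\rm F}_s)^2)^2}{4g_s^2(g_s^{\rm F})^2}\,\mathbb E\big|(\Delta^Z-\bar\Delta)_{r_s}(\theta_{r_s})\big|^2\,\dot r_s\,ds.$$

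The fraction is at least one. Hence $\mathcal E(g)\ge\mathcal E(g^{\rm F})=\|\Delta^Z-\bar\Delta\|^2$, where $\|F\|^2=\frac12\int_0^\infty\mathbb E|F_r(\theta_r)|^2dr$.

The I-MMSE relation (Guo et al., 2005) states that, for square-integrable $x_1$,

$$I(x_1;\theta_R)=\frac12\int_0^R\mathbb E|x_1-m_r^0|^2dr.$$

Subtracting the same identity conditional on $Z$ gives $I(Z;\theta_R)=\frac12\int_0^R\mathbb E|\Delta^Z_r|^2dr$. As $R\to\infty$, the left side tends to $\mathcal I$, by data processing and lower semicontinuity. Thus $\|\Delta^Z\|^2=\mathcal I$, and likewise $\|\Delta^j\|^2=\mathcal I_j$.

Since $\mathbb E[\Delta^Z_r|\theta_r,z_j]=\Delta_r^j$, we have $\langle\Delta^Z,\Delta^j\rangle=\mathcal I_j$. It follows that $\langle\Delta^Z-\bar\Delta,\Delta^Z\rangle=\mathcal I-\mathcal J$, and Cauchy-Schwarz gives the lower bound. For $w=1$, convexity gives

$$\|\Delta^Z-\bar\Delta\|^2\le\sum_jw_j\|\Delta^Z-\Delta^j\|^2=\mathcal I-\mathcal J. \qquad\square$$

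### A.3. Proof of Theorem 3.2

Translating the target translates the output by the same amount, so we may take $x_1\sim\mathsf N(0,\Sigma_0)$. Write $\rho^j=\mathsf N(\mu_j,\Sigma_j)$. Then

$$\mathcal I_j=\tfrac12\log\frac{\det\Sigma_0}{\det\Sigma_j},\qquad x_1-\mathbb E[\mu_j|x_1]=\Sigma_j\Sigma_0^{-1}x_1. \tag{7}$$

We will show in both cases that $q(\cdot|Z)=\mathsf N(\hat\mu,C)$, with $C\succ0$ independent of $Z$, and that

$$x_1-\mathbb E[\hat\mu|x_1]=R\Sigma_0^{-1}x_1\quad\text{for a matrix $R$ with}\quad\log\det R\ge\log\det\Sigma_0-2\mathcal J. \tag{8}$$

This suffices. Put $S=C^{-1/2}R\Sigma_0^{-1}R^\top C^{-1/2}$. Conditional Jensen and the inequality $d-\operatorname{tr}S\le-\log\det S$ give

$$\begin{aligned}2\Gamma&=\log\frac{\det\Sigma_0}{\det C}+d-\mathbb E|C^{-1/2}(x_1-\hat\mu)|^2\\&\le\log\frac{\det\Sigma_0}{\det C}-\log\det S=2\log\frac{\det\Sigma_0}{\det R}\le4\mathcal J.\end{aligned}$$

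**Case 1.** Set $w_0=1-w$, $\mu_0=0$, $K^j_r=(\Sigma_j^{-1}+r)^{-1}$ and $K_r=\sum_{j=0}^nw_jK_r^j$. Then $m_r^j(\theta)=K_r^j(\theta+\Sigma_j^{-1}\mu_j)$.

Let $\Phi_r'=K_r\Phi_r$ with $\Phi_0=\mathrm{Id}$. Since $K_r-(1+r)^{-1}\mathrm{Id}=O(r^{-2})$, the matrix $\Phi_r/r$ converges to an invertible limit $R$, and $\Phi_r^{-1}=O(r^{-1})$. Variation of constants in (6) now gives

$$X_1=R\int_0^\infty\Phi_r^{-1}\Big(\sum_jw_jK_r^j\Sigma_j^{-1}\mu_j\,dr+d\hat B_r\Big).$$

Both integrals converge, so the output is Gaussian of the required form.

By (7), for fixed $\theta$ and $0\le j\le n$,

$$\mathbb E[m^j_r(\theta)|x_1]=x_1+K^j_r\big(\theta-(r+\Sigma_0^{-1})x_1\big).$$

Hence $e_r=\mathbb E[\hat\theta_r|x_1]-(r+\Sigma_0^{-1})x_1$ solves $e_r'=K_re_r$ with $e_0=-\Sigma_0^{-1}x_1$. Dividing by $r$ and letting $r\to\infty$ gives the identity in (8). Liouville's formula gives

$$\log\det R=\sum_{j=0}^nw_j\log\det\Sigma_j=\log\det\Sigma_0-2\mathcal J.$$

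**Case 2.** Put $t=1/r_s$, so that $y-m^j=t(\Sigma_j+t)^{-1}(y-\mu_j)$. For $g=\sigma$, the drift in (1) is affine with bounded coefficients. To check this, use $\beta_s=O(s)$ near $s=0$ and $t=O(\sigma_s^2)$ near $s=1$. The output is therefore Gaussian of the required form.

Work in a common eigenbasis of $\Sigma_1,\dots,\Sigma_n$, and fix one coordinate, with eigenvalues $v_j$. By (5), the mean $\bar y$ of $y$ given $Z$ satisfies

$$\frac{d\bar y}{dt}=c(t)\sum_jw_j\frac{\bar y-\mu_j}{v_j+t},\qquad c=\frac{\sigma^2+(g^{\rm F})^2}{2(g^{\rm F})^2}\in[\tfrac12,1].$$

Let $P(t)=\sum_jw_j/(v_j+t)$ and $\Psi(t)=\exp(-\int_0^tcP)$. Since $\Psi(\infty)=0$, the solution

$$\bar y(t)=\Psi(t)^{-1}\int_t^\infty c(u)\Psi(u)\sum_j\frac{w_j\mu_j}{v_j+u}\,du$$

is a convex combination of the $\mu_j$. It is bounded, so $\alpha_sx_0+\beta_s\bar y\to x_0$ as $s\to0$. By uniqueness for the linear equation in the original variables, it is the solution that we seek.

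Taking $t=0$ and using (7) gives the identity in (8) with $R$ diagonal. Its entry in our coordinate is

$$\int_0^\infty cP\Psi h\,dt=h(0)+\int_0^\infty\Psi h'\,dt,\qquad h(t)=\frac1{P(t)}-t .$$

The function $h$ is a weighted average of the $v_j$, so it is bounded. Also $h'=P^{-2}\sum_jw_j(v_j+t)^{-2}-1\ge0$. Replacing $c$ by $1$ can therefore only decrease the entry. For $c=1$, the entry equals

$$\int_0^\infty\Psi(1-tP)\,dt=\lim_{t\to\infty}t\Psi(t)=\prod_jv_j^{w_j}.$$

Multiplying over coordinates proves (8). $\square$

### A.4. Proof of Theorem 3.3

We use the following result (Kazamaki, 1994, Theorems 2.3 and 3.1). Let $N$ be a continuous martingale with $N_0=0$ such that

$$\mathbb E[\langle N\rangle_\infty-\langle N\rangle_T\,|\,\mathcal F_T]\le K\quad\text{for all stopping times }T. \tag{9}$$

Then $\exp(N-\langle N\rangle/2)$ is a uniformly integrable martingale. Moreover, its terminal value has $p$-th moment at most $C$, for some $p>1$ and $C$ depending only on $K$.

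**The output density.** Fix $Z$ and let $f_j=\rho^j/\rho^0$. Let $P^j$ be the law of $\theta$ when $x_1\sim\rho^j$. We use the filtration of $\theta$, in which $x_1=\lim\theta_r/r$ is measurable at infinity. Under $P^j$, the process $W^j=\theta-\int m^jdr$ is a Brownian motion. Define

$$M^j_r=E^{0}[f_j(x_1)|\theta_r],\qquad N^j_r=\int_0^r\Delta^j\cdot dW^0,\qquad V^j_r=\int_0^r|\Delta^j|^2du.$$

Bayes' and Itô's formulas give $\log M^j=N^j-V^j/2$, and this process stays in $[-a,a]$. After localization, it follows that $N^j$ satisfies (9) under $P^0$ with $K=4a$. Hence $\bar N=\sum_jw_jN^j$ satisfies (9) with $K=4aw^2$.

Write $V^j=V^j_\infty$ and $\bar V=\int_0^\infty|\bar\Delta|^2dr$. By Girsanov's theorem, (6) has a global solution whose law $Q$ satisfies

$$\frac{dQ}{dP^0}=e^{\bar N_\infty-\bar V/2}=e^A\prod_jf_j(x_1)^{w_j},\qquad A=\frac12\Big(\sum_jw_jV^j-\bar V\Big).$$

In particular, the limit in (6) exists. Given $x_1$, the path is $rx_1+B_r$ under both $P^0$ and the true joint law. Conditioning on the endpoint gives

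$$\frac{q(x_1|Z)}{\rho^0(x_1)}=\mathbb E[e^A|x_1,Z]\prod_jf_j(x_1)^{w_j},\qquad \Gamma=\mathcal J+\mathbb E\log\mathbb E[e^A|x_1,Z]. \tag{10}$$

**The bounds below the threshold.** Suppose $\kappa a<\pi/2$. Since $\bar V\ge0$, two applications of Jensen's inequality give

$$\Gamma\le\mathcal J+\log\sum_j\frac{w_j}w\,\mathbb Ee^{wV^j/2}. \tag{11}$$

The variable $V^j$ depends only on $(z_j,\theta)$. Given $z_j$, the path $\theta$ has law $P^j$, and $L=\log M^j$ satisfies

$$dL=\Delta^j\cdot dW^j+\tfrac12dV^j_r.$$

In particular, $\mathbb EV^j=2\mathcal I_j$. On $[-a,a]$, define

$$u(y)=e^{-y/2}\Big[\cosh\frac a2\,\frac{\cos\kappa y}{\cos\kappa a}+\sinh\frac a2\,\frac{\sin\kappa y}{\sin\kappa a}\Big].$$

Then $u''+u'+wu=0$, $u(\pm a)=1$, and $0<u\le U:=e^a/\cos\kappa a$. Since $u''+u'<0$, there is no interior minimum, so $u\ge1$.

The process $u(L_r)e^{wV_r^j/2}$ is a nonnegative local martingale under $P^j$. Therefore

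$$E^j\big[e^{w(V^j-V_r^j)/2}\,\big|\,\mathcal F_r\big]\le u(L_r). \tag{12}$$

At $r=0$, the right side is $\cosh(a/2)/\cos\kappa a$. Next, $f_j$ has mean one under $\rho^0$ and takes values in $[e^{-a},e^a]$. Bounding $f\log f$ by its chord gives $\mathcal I_j\le a\tanh(a/2)$. Inserting both facts in (11) proves $\Gamma\le G(a,w)$.

Inequality (12) also gives

$$\mathbb Ee^{wV^j/2}-1=\frac w2\,\mathbb E\int_0^\infty e^{w(V^j-V^j_r)/2}\,|\Delta^j_r|^2dr\le wU\mathcal I_j.$$

By (11), $\Gamma\le\mathcal J+\log(1+U\mathcal J)$, which implies (4).

**The bound for every $a$.** Kazamaki's theorem and Jensen's inequality give $\int(q/\rho^0)^p\rho^0\le C$ for almost every $Z$. The variational formula for relative entropy then gives $p\Gamma\le\mathcal I+\log C$. Hence

$$\mathcal I-\Gamma\ge(1-1/p)\,\mathcal I-p^{-1}\log C. \qquad\square$$

### A.5. Two Lemmas for the Construction

The first lemma lets us prescribe when the path $\theta$ discloses each piece of information about the data. Some disclosure times can be random and independent of the data.

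**Lemma A.1.** *Let $S$ be a finitely valued random variable, and let $U_1,\dots,U_R$ be functions of $S$. Prescribe for each $i$ a law on $\mathbb R$ that is either a point mass or a Gaussian of variance one. Let $\mathcal C\subset\mathbb R$ be a finite set avoiding the point masses, and let $\eta>0$. One can construct:*

- *a vector $x_1$ whose law given $S$ is a finite Gaussian mixture, and a path $\theta_r=rx_1+B_r$ with $B$ independent of $(S,x_1)$;*
- *independent times $T_i$ with the prescribed laws, jointly independent of $(S,x_1)$;*
- *deterministic positive times $r(c)$, increasing in $c\in\mathcal C$;*

*such that, for each $c\in\mathcal C\cup\{\infty\}$,*

$$\mathbb E\,\big\|\operatorname{Law}(S|\theta_{r(c)})-\Pi_{\{i:\,T_i<c\}}\big\|_{\rm TV}\le\eta .$$

*Here $\Pi_D=\operatorname{Law}(S\,|\,U_i,\ i\in D)$, and $\theta_{r(\infty)}$ stands for $x_1$.*

*Proof.* We first remove the point masses. If $T_i$ is to equal $t$, list $U_i$ a total of $k$ times, with independent times of law $\mathsf N(t+\sqrt{2\log k},1)$. Their minimum tends to $t$ in probability as $k\to\infty$. It thus suffices to treat $T_i\sim\mathsf N(c_i,1)$ for all $i$.

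Let $H$ be a large integer and $\lambda=\sqrt{2\log H}$. Index the coordinates by triples $(i,u,h)$, where $u$ is a possible value of $U_i$ and $1\le h\le H$. Draw independent uniform indices $h_i$ and an independent standard Gaussian vector $\zeta$. Set

$$x_1=\sum_i(\lambda-c_i)\,e_{(i,U_i,h_i)}+\frac{\zeta}{H},\qquad T_i=c_i-B_1^{(i,U_i,h_i)},\qquad r(c)=\Big(1+\frac c\lambda\Big)^2 .$$

The $T_i$ have the required laws and are independent of $(S,(h_i),\zeta)$. For $c=\infty$, the claim holds for large $H$, because the largest coordinate of block $i$ identifies $U_i$ with probability tending to one.

Fix $c\in\mathcal C$, and rescale $\theta_{r(c)}$ to a vector $Y$ with unit noise variance. Block $i$ of $Y$ consists of independent standard Gaussians, except that the planted coordinate $(i,U_i,h_i)$ has mean $\gamma_i=\lambda+c-c_i+o(1)$. The posterior of $S$ is proportional to its prior times $\prod_i\Lambda_i(U_i(\cdot))$, where

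$$\Lambda_i(u)=\frac1H\sum_h\exp\big(\gamma_iY_{(i,u,h)}-\gamma_i^2/2\big).$$

Consider first the terms that are not planted. With probability $1-O(1/\lambda)$, all their Gaussians are at most $\lambda$. For $N\sim\mathsf N(0,1)$ and $\gamma=\gamma_i$,

$$\mathbb E[e^{\gamma N-\gamma^2/2};N\le\lambda]=\mathbb P(N\le\lambda-\gamma),$$

$$\frac1H\,\mathbb E[e^{2\gamma N-\gamma^2};N\le\lambda]\le\frac{e^{-(\gamma-\lambda)^2}}{2\gamma-\lambda}\longrightarrow0 .$$

By Chebyshev's inequality, their contribution to $\Lambda_i(u)$ tends in probability to $\mathbb P(N\le c_i-c)$. This limit is positive and does not depend on $u$.

The normalized noise in the planted coordinate is $B_1^{(i,U_i,h_i)}+o_{\mathbb P}(1)$, since $r(c)\to1$. The planted term, including the factor $1/H$, is therefore

$$\exp\big(\gamma_i(c-T_i+o_{\mathbb P}(1))\big).$$

If $T_i>c$, this term vanishes, and $\Lambda_i$ is asymptotically constant in $u$. If $T_i<c$, it diverges, and $\Lambda_i(u)/\Lambda_i(U_i)$ tends to $\mathbf 1\{u=U_i\}$. Bayes' formula now proves the claim for large $H$. $\square$

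The second lemma recovers $V^j$ from the values of $M^j$ at finitely many times.

**Lemma A.2.** *Assume (3), and let $0=r_0<\dots<r_L=\infty$ be deterministic. Write $\delta_l$ for the increment over $[r_{l-1},r_l]$, and let $\psi(x)=x-1-\log x$. With $C$ depending only on $a$,*

$$\mathbb E\,\delta_lV^j\le C\,\mathbb E(\delta_lM^j)^2,$$

$$\mathbb E\Big(\frac{V^j}2-\sum_l\psi\big(M^j_{r_l}/M^j_{r_{l-1}}\big)\Big)^2\le C\sum_l\mathbb E(\delta_lM^j)^4 .$$

*Proof.* All the variables depend only on $(z_j,\theta)$, and $dP^j/dP^0\in[e^{-a},e^a]$. We may therefore fix $z_j$ and work under $P^0$, where $M=M^j$ is a bounded martingale. The first bound follows from $dV^j_r=d\langle M\rangle_r/M_r^2$.

For the second, Itô's formula gives

$$\psi(M_{r_l}/M_{r_{l-1}})-\tfrac12\delta_lV^j=\int_{r_{l-1}}^{r_l}\frac{M_r-M_{r_{l-1}}}{M_rM_{r_{l-1}}}\,dM_r.$$

These integrals are orthogonal. Each has second moment at most

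$$e^{4a}E^0\int_{r_{l-1}}^{r_l}(M_r-M_{r_{l-1}})^2d\langle M\rangle_r=\frac{e^{4a}}6E^0(\delta_lM)^4. \qquad\square$$

### A.6. Proof of Theorem 3.4

By Theorem 3.3, only the lower bound on the supremum remains. Constants $C$ depend only on $a$ and $w$. Fix the following parameters:

- a truncation level $T>0$ and a number $p\in(0,1)$;
- positive integers $n$, $\ell$ and $i_*$;
- a step $\varepsilon\in(0,1)$ such that $e^\varepsilon$ is rational and $\ell\varepsilon\le a$.

We take $w_j=w/n$ and construct one example for each integer $m$. Throughout, $O(\cdot)$ and $o(1)$ refer to $m\to\infty$ with these parameters fixed.

**Step 1: Walks with a common endpoint.** Consider a walk $(\xi_i)_{0\le i\le i_*}$ started at $0$ and absorbed at $\pm\ell\varepsilon$. It steps up by $\varepsilon$ with probability $1/(1+e^\varepsilon)$ and down by $\varepsilon$ otherwise. Then $e^{\xi_i}$ is a martingale.

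Take $m$ copies $\xi^1,\dots,\xi^m$ that share their final value $\xi_*$ and are conditionally independent given it. All probabilities are rational, so the copies can be defined on a finite set $\Omega$ with its uniform measure. Put $F=e^{\xi_*}$. This function has mean one and takes values in $[e^{-a},e^a]$.

Draw $\omega\in\Omega$ with probability $F(\omega)/|\Omega|$. Under this tilted law, each $\xi^k(\omega)$ is an absorbed walk with upward probability $e^\varepsilon/(1+e^\varepsilon)$. The copies remain conditionally independent given $\xi_*$. Let $\nu_k$ be the number of moves of $\xi^k(\omega)$. Wald's identity gives

$$\mathbb E\nu_k\le\ell\,\frac{\tanh(\ell\varepsilon/2)}{\tanh(\varepsilon/2)}\le\ell^2. \tag{13}$$

**Step 2: The frames.** Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of $\Omega$, independent of $\omega$. The past frames are

$$z_j=\pi_j^{-1}(\omega).$$

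For $k\le m$, $1\le i\le i_*$ and $j\le n$, define the *record* $D_{kij}=\xi_i^k\circ\pi_j$. It is a function on $\Omega$, which we encode as an element of a finite cyclic group. Add to it an independent uniform *pad* to obtain a *ciphertext*. The $k$-th *key* is the collection of all pads with first index $k$. Let $S$ consist of the permutations and the pads.

Choose $c_*$ with $\mathbb P(\mathsf N(0,1)<c_*)=p$. Apply Lemma A.1 with $\eta=m^{-4}$ and the following disclosures:

- Each key is disclosed at an independent standard Gaussian time.
- The ciphertexts are disclosed at distinct deterministic times in $(c_*,c_*+m^{-4})$, in lexicographic order of $(k,i,j)$.

Let $\mathcal C$ consist of the two ends of this window and one point between each pair of consecutive ciphertext times. The lemma defines the next frame $x_1$. We take all of its auxiliary randomness independent of $\omega$.

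We have $\mathbb P(z_j=o\,|\,S,x_1)=F(\pi_j(o))/|\Omega|$, and $z_j$ is marginally uniform. Bayes' formula gives

$$f_j(x_1)=\mathbb E[F(\pi_j(o))|x_1]\big|_{o=z_j},\qquad M_r^j=\mathbb E[F(\pi_j(o))|\theta_r]\big|_{o=z_j}. \tag{14}$$

In particular, (3) holds exactly.

**Step 3: All frames follow the same walk, one at a time.** Let $K$ be the smallest index of a key disclosed before $c_*$, with $K=1$ if there is none. It is independent of $(\omega,x_1,Z)$, and its probabilities $p_k=\mathbb P(K=k)$ satisfy $\max_kp_k\le p+o(1)$.

Let $\mathcal G$ be the event that some key is disclosed before $c_*$ and no key is disclosed during the window. Then

$$\mathbb P(\mathcal G^c)\le(1-p)^m+m^{-3}.$$

On $\mathcal G$, we evaluate (14) with the ideal posteriors $\Pi_D$ of Lemma A.1. A ciphertext whose key is undisclosed carries no information about the permutations. There are thus three phases.

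1. Before the ciphertexts with first index $K$, the ideal value of every $M^j$ is $1$.
2. Suppose that the known records of $\pi_j$ are $D_{K1j},\dots,D_{Kij}$. Then $\pi_j(o)$ is uniform among the elements of $\Omega$ whose $K$-th walk has the disclosed prefix. Records of other permutations are irrelevant, by independence. Since $e^{\xi_i}$ is a martingale and $\pi_j(z_j)=\omega$, the ideal value of $M^j$ is $e^{\xi^K_i(\omega)}$.
3. Once $D_{Ki_*j}$ is known, $F\circ\pi_j$ is known. The ideal value then stays at $F(\omega)$, including at time infinity.

Partition $[0,\infty]$ at the times $r(c)$, $c\in\mathcal C$. There are $O(m)$ intervals. On $\mathcal G$, every ideal sequence performs the $\nu_K$ moves of $e^{\xi^K(\omega)}$. In a given interval, only the index $j$ of that interval's ciphertext can move, and no index moves in the first or last interval. At each partition time, the actual and ideal values differ by $O(m^{-4})$ in $L^1$.

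**Step 4: Estimating $A$.** Each ideal move has size at most $C\varepsilon$. By (13),

$$\sum_l\mathbb E(\delta_lM^j)^4\le C\varepsilon^4\ell^2+o(1)\le C\varepsilon^2+o(1).$$

Each ideal move also contributes $\psi(e^{\pm\varepsilon})\ge(1-\varepsilon)\varepsilon^2/2$ to the sum in Lemma A.2. That lemma and (13) give

$$\mathbb E\big(\varepsilon^2\nu_K-V^j\big)_+\le C\varepsilon+o(1). \tag{15}$$

Now let $j\ne j'$. In each interval, at least one of these two indices cannot move on $\mathcal G$. For that index, Lemma A.2 gives $\mathbb E\,\delta_lV=O(m^{-3})$. For the other, $\mathbb E\,\delta_lV\le2a$. Cauchy-Schwarz on each of the $O(m)$ intervals gives

$$\mathbb E\int_0^\infty|\Delta^j\cdot\Delta^{j'}|\,dr=O(m^{-1/2}).$$

Consequently $\mathbb E\bar V\le2aw^2/n+o(1)$. Set $Y_k=\min(w\varepsilon^2\nu_k/2,\,T)$. Combining the last bound with (15), we obtain

$$\mathbb E(Y_K-A)_+\le C(\varepsilon+1/n)+o(1). \tag{16}$$

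**Step 5: Estimating the gain.** Tilt the conditional law given $(x_1,Z)$ by $e^{Y_K}\in[1,e^T]$ and apply Jensen's inequality. This gives

$$\log\mathbb E[e^A|x_1,Z]\ge\log\mathbb E[e^{Y_K}|x_1,Z]-e^T\,\mathbb E[(Y_K-A)_+|x_1,Z].$$

Since $K$ is independent of $(\omega,x_1,Z)$ and the logarithm is concave,

$$\mathbb E\log\mathbb E[e^{Y_K}|x_1,Z]\ge\mathbb E\log\sum_kp_ke^{Y_k}.$$

Given $\xi_*$, the $Y_k$ are independent and identically distributed. The last sum therefore has conditional mean $\mathbb E[e^{Y_1}|\xi_*]$ and conditional variance at most $e^{2T}\max_kp_k$. The logarithm is $1$-Lipschitz on $[1,\infty)$. Finally, Step 3 at time infinity shows that $\mathcal J=w\,\mathbb E\xi_*+o(1)$. Inserting these facts and (16) in (10) yields

$$\Gamma\ge w\,\mathbb E\xi_*+\mathbb E\log\mathbb E[e^{Y_1}|\xi_*]-Ce^T\big(\varepsilon+1/n+\sqrt p\big)-o(1). \tag{17}$$

**Step 6: Passing to the limit.** Let $m\to\infty$, then $p\to0$ and $n\to\infty$, and then $i_*\to\infty$. In the last limit the walk is absorbed almost surely. Its absorption time $\nu$ is independent of the side at which it is absorbed. Indeed, reflecting a path that exits at the top multiplies its probability by $e^{-\ell\varepsilon}$, whatever its length. Thus (17) gives

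$$\sup\Gamma\ge w\ell\varepsilon\tanh\frac{\ell\varepsilon}2+\log\mathbb E\,e^{\min(w\varepsilon^2\nu/2,\,T)}-Ce^T\varepsilon .$$

Next let $\varepsilon\to0$ with $\ell=\lfloor a/\varepsilon\rfloor$. The tilted walk has mean step $\varepsilon\tanh(\varepsilon/2)\sim\varepsilon^2/2$. By Donsker's theorem, $\varepsilon^2\nu$ converges in law to the exit time $\tau$ from $[-a,a]$ of a Brownian motion with drift $1/2$. Letting $T\to\infty$ afterwards gives

$$\sup\Gamma\ge wa\tanh\frac a2+\log\mathbb Ee^{w\tau/2}.$$

Let $\tau_0$ be the corresponding exit time without drift. Girsanov's theorem and symmetry give

$$\mathbb Ee^{w\tau/2}=\cosh\frac a2\;\mathbb Ee^{(w/2-1/8)\tau_0}=\cosh\frac a2\;\mathbb Ee^{\kappa^2\tau_0/2}.$$

The last expectation is classical: it equals $1/\cos\kappa a$ if $\kappa a<\pi/2$, and is infinite otherwise. Hence $\sup\Gamma\ge G(a,w)$. $\square$
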